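# Convex coordinates for parametric programs and a converse of the saddle point theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a smooth parametric program becomes strongly convex, jointly in the variable and the parameter, after a parameter-dependent change of variable and multiplication of the constraints by positive functions. Suppose that the parameter ranges over a convex body, that the feasible sets are nonempty with compact graph, and that the active gradients are independent at the solutions. Then such coordinates exist if and only if each problem has exactly one Fritz John point and a pointwise second-order condition holds there. The numbers of constraints and parameters are arbitrary, and the active set may change. Independence cannot be replaced by the Mangasarian–Fromovitz condition. For right-hand side perturbations with compact feasible sets and strongly regular solutions, we deduce a converse of the Kuhn–Tucker saddle point theorem, up to an arbitrarily small quadratic term in the parameter.

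*Keywords:* Hidden convexity; Saddle point; Invexity; Parametric programming

## 1. Introduction

Let $U$ be a compact convex subset of $\mathbb R^p$ with nonempty interior, $M$ be a smooth manifold of dimension $n\ge1$, and $f,g_1,\dots,g_m$ be smooth real functions on $U\times M$. Consider the problems

$$
(P_u)\qquad \min_x f(u,x)\quad\text{s.t.}\quad g_k(u,x)\le 0\quad \forall k=1,\dots,m .
$$

In [11], Kuhn and Tucker proved that the multipliers of a convex program give saddle points of its Lagrange function. In [14], Rockafellar based duality theory on convexity in $(u,x)$ jointly. Joint convexity makes the value function convex, and the multipliers then give its subgradients.

Hanson [9] observed that these conclusions hold for a larger class of functions, which Craven [3] named invex, for "invariant convex". Convex functions composed with a diffeomorphism are the basic example, although invexity and convex transformability are not equivalent (see [4,10]). Bector, Chandra and Abha [1] obtained saddle point criteria for incomplete Lagrange functions, in which only some of the constraints are dualized. Duc, Hoang and Nguyen [5] extended them under weaker differentiability assumptions.

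These criteria go from generalized convexity to saddle points. We study the opposite direction: if the multiplier rule and duality behave as they do for a convex program, is the program convex in other coordinates?

For one function without constraints, results of this kind are known. Grüne, Sontag and Wirth [7] gave normal forms for Lyapunov functions. Boumal, Criscitiello and Rebjock [2] proved that a smooth Polyak–Łojasiewicz function with a unique minimizer is quadratic in suitable global coordinates. With constraints, Rockafellar [15] related second-order sufficiency to a local convexity of augmented Lagrangians. Fatkhullin, He, Lan and Wolf [6] gave global algorithms on the assumption that a convexifying transformation exists. We know of no earlier criterion for the existence of global coordinates which make a constrained family jointly convex.

In the next section we prove such a criterion (Theorem 2.1). We assume that the feasible sets are nonempty with compact graph, and that the active gradients are independent at the solutions. The change of variable may depend on $u$ but leaves $u$ fixed, and the constraints may be multiplied by positive functions. These operations preserve the value function and the Fritz John points. We show that they can make all the data jointly strongly convex if and only if each $(P_u)$ has one Fritz John point and a joint second-order condition holds there.

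Strict complementarity is not assumed. The graph of the solutions may therefore have corners, and it may enter, leave and wind around the boundary of the feasible set. The main difficulty is to fit the convex hull of this graph, taken in the new coordinates, inside the original problem.

In the last section we deduce a converse of the saddle point criteria, and we show that the independence assumption cannot be weakened to the Mangasarian–Fromovitz condition. All results concern smooth data in finite dimensions. We make no claim about the cost of computing the coordinates.

## 2. Convex coordinates

Smooth means $C^\infty$, and a smooth function on $U\times M$ is the restriction of one on $\mathbb R^p\times M$. Neighborhoods are relative to $U\times M$ or $U\times\mathbb R^n$. A map is *fibered* if it preserves $u$, and a vector field is *vertical* if it has no $u$-component. We write $A\succ0$ for positive definiteness. Put

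$$E=\{(u,x)\in U\times M:\ g_k(u,x)\le0\ \ \forall k\}.$$

A feasible point $x$ of $(P_u)$ is a *Fritz John point* if there are $\lambda_0,\dots,\lambda_m\ge0$, not all zero, such that $\lambda_kg_k=0$ for $k\ge1$ and $\lambda_0D_xf+\sum\lambda_kD_xg_k=0$ at $(u,x)$. By Gordan's theorem, a feasible point is not a Fritz John point exactly when some vertical vector has positive derivative on $f$ and on all the active constraints.

**Definition 2.1.** The family $(P_u)_{u\in U}$ is *convexifiable* if there are

- a relatively open convex set $\Omega\subset U\times\mathbb R^n$,
- a fibered diffeomorphism $\varphi$ of $\Omega$ onto a neighborhood of $E$,
- positive smooth functions $\alpha_1,\dots,\alpha_m$ on $\Omega$,

such that $f\circ\varphi$ and all the functions $\alpha_k\cdot(g_k\circ\varphi)$ have positive definite Hessians in $(u,y)\in\Omega$.

Our standing assumption is the following.

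**(H)** $E$ is compact, every $(P_u)$ is feasible, and the $x$-gradients of the active constraints are linearly independent at every global solution of every $(P_u)$.

Each solution then has a unique multiplier $\lambda$ with $\lambda_0=1$. We consider two conditions.

**(C1)** Every $(P_u)$ has exactly one Fritz John point $x(u)$.

**(C2)** At every solution $(u,x)$, the Hessian of $f+\sum\lambda_kg_k$ in $(u,x)$ is positive definite on
$$Z(u,x)=\{\zeta\in\mathbb R^p\times T_xM:\ Dg_k(u,x)\zeta=0\ \text{whenever }\lambda_k>0\}.$$

Under (C1), $x(u)$ is the solution. We denote its multiplier by $\lambda(u)$ and put $v(u)=f(u,x(u))$ and $\Gamma=\{(u,x(u)):u\in U\}$.

**Remark 2.1.** The Hessian in (C2) is invariant under fibered changes of coordinates, because the $x$-derivative of the Lagrange function vanishes. Positive definiteness on the vertical vectors of $Z(u,x)$ is the usual *strong second-order sufficient condition*. Together with independence, it gives strong regularity in the sense of Robinson [13].

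**Remark 2.2.** We use three classical facts.

(i) (Finsler) Let $A$ and $B$ be symmetric matrices depending continuously on a point of a compact set. If $B$ is positive semidefinite and $A\succ0$ on $\ker B$ at each point, then $A+tB\succ0$ at all points for large $t$. Indeed, this holds at each point, is an open condition, and persists when $t$ increases.

(ii) (Tietze–Nakajima, see [16]) A closed, connected, locally convex subset of $\mathbb R^d$ is convex.

(iii) (Nagumo) A compact convex set is forward invariant under a smooth time-dependent vector field whose values lie in its tangent cones.

We also note that replacing $g_k$ by $(e^{tg_k}-1)/t$ with $t>0$ multiplies it by a positive smooth function. At a zero of $g_k$, this preserves $Dg_k$ and adds $t\,Dg_k\otimes Dg_k$ to the Hessian.

The first lemma is a variant of known extension results for convex functions (see [17]).

**Lemma 2.1.** *Let $\Gamma_0\subset T$ be nonempty compact subsets of $\mathbb R^d$, and let $G$ be smooth near $T$. Assume that $D^2G\succ0$ on $\Gamma_0$ and*
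$$G(z)>G(\bar z)+DG(\bar z)(z-\bar z)\qquad\forall \bar z\in\Gamma_0,\ z\in T\setminus\{\bar z\}.$$
*Then for each $\eta>0$ there is a smooth convex function $h$ on $\mathbb R^d$ such that $h=G$ near $\Gamma_0$, $h\le G$ on $T$, and $Dh$ is everywhere within $\eta$ of the convex hull of $DG(\Gamma_0)$.*

**Proof.** Let $N$ be a small compact neighborhood of $\Gamma_0$ on which $D^2G\succ0$. If $N$ is small enough, the tangent plane of $G$ at each point of $N$ lies below $G$ on $T\cup N$. For close pairs of points this follows from the Hessian. For the other pairs it follows from the strict inequality and compactness.

Let $h_0$ be the maximum of these planes. It is convex and Lipschitz, equals $G$ on $N$, and is at most $G$ on $T$. Its subgradients lie in the convex hull of $DG(N)$.

Let $h_s$ be the mollification of $h_0$ at scale $s$, minus $s\operatorname{Lip}(h_0)$. Then $h_s$ is smooth and convex, and $h_s\le h_0$. Take a smooth cutoff $0\le\theta\le1$ which equals $1$ near $\Gamma_0$ and is supported in the interior of $N$. As $s\to0$, $h_s\to G$ in $C^2$ on the support of $\theta$. Hence $h=\theta h_0+(1-\theta)h_s$ has the required properties when $N$ and $s$ are small. □

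The next lemma reduces the problem to a neighborhood of a convex set containing the solutions. Flows like the one in its proof are standard in the stability theory of nonlinear programs [8]. Here we use one to compress the rest of $E$ into a thin convex shell.

**Lemma 2.2** *(Compression Lemma). Assume (H) and (C1). Let $H\subset U\times\mathbb R^n$ be compact and convex, and let $\varphi_0$ be a fibered diffeomorphism of a neighborhood of $H$ onto an open subset of $U\times M$. Assume that*

(i) *$\Gamma\subset\varphi_0(H)$ and $D^2(f\circ\varphi_0)\succ0$ on $H$;*

(ii) *for each $k$ there is a smooth function $b_k$ with $b_k\le0$ and $D^2b_k\succ0$ on $H$, such that $g_k\circ\varphi_0$ is a positive smooth multiple of $b_k$ near each of its zeros in $H$.*

*Then the family is convexifiable.*

**Proof.** By Remark 2.2, we may assume that $D^2(g_k\circ\varphi_0)\succ0$ at the zeros of $g_k\circ\varphi_0$ in $H$. Choose a convex neighborhood $H_1$ of $H$ on which $f\circ\varphi_0$ and the $b_k$ have positive definite Hessians. We take it so small that, at each zero of $g_k\circ\varphi_0$ in $H_1$, this function has positive definite Hessian and is locally a positive multiple of $b_k$.

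Choose a smooth $\rho$ with $D^2\rho\succ0$ such that $\rho<0$ on $H$ and $\{\rho\le1\}$ is a compact subset of $H_1$. One can mollify the distance to $H$, add a small quadratic, subtract a constant and rescale. We identify $H_1$ with its image under $\varphi_0$, and put
$$\Sigma=\{\rho=0\},\qquad C_1=\{0\le\rho\le1\},\qquad E_1=E\setminus\{\rho<0\}.$$

*Step 1.* There is a compactly supported vertical field $V$ such that
$$V\rho>0\ \text{on }C_1,\qquad Vf>0\ \text{on }E_1,\qquad Vg_k>0\ \text{on }E_1\cap\{g_k=0\}.$$
By a partition of unity, it suffices to find a suitable vector at each point. On $E_1\setminus C_1$ we use (C1) and Gordan's theorem. At $(u,y)\in C_1$ we use $y-y(u)$, where $(u,y(u))\in H$ represents the solution. The inequalities follow from the strict convexity of $\rho$, $f\circ\varphi_0$ and $b_k$, since $\rho<0$ and $b_k\le0$ at the solution and $f\ge v$ on $E$.

Let $\mathrm{Fl}_t$ be the flow of $V$. An orbit which leaves $\{\rho\le0\}$ never returns, and every point of $C_1$ flows backward to $\Sigma$ within $C_1$. A backward orbit starting in $E_1$ stays in $E$ until it meets $\Sigma$. It does so in uniformly bounded time, because $f$ decreases along it at a definite rate.

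*Step 2.* Put $P_0(z,t)=f(\mathrm{Fl}_tz)$ and $P_k(z,t)=g_k(\mathrm{Fl}_tz)$. By Step 1, the sets
$$K_0=\{(z,t)\in C_1\times[0,\infty):\mathrm{Fl}_tz\in E\},\qquad K_k=K_0\cap\{P_k=0\}$$
are compact. There are positive constants $b,B,t_0$ with the following properties on $K_k$, for $k=0,\dots,m$:

- $\partial_tP_k\ge b$ and $D^2\rho\succeq bI$;
- the second derivatives of $P_k$ have norm at most $B$;
- $D_z^2P_k\succ0$ when $t\le t_0$.

Let $\theta(s)=\int_0^se^{\sigma-1/\sigma}d\sigma$ for $s>0$, and $\theta(s)=0$ for $s\le0$. Then $\theta$ is smooth and $\theta''\ge\theta'\ge0$. With $A=B/b$ and $N$ large, define
$$\psi(s)=-A^{-1}\log(1-\theta(Ns))\qquad\text{for } s<s_1:=\theta^{-1}(1)/N<1 .$$
Then $\psi''\ge A\psi'^2+N\psi'$. Moreover, on $\{\psi\ge t_0\}$ the derivative $\psi'$ is at least a positive constant times $N$.

Define $\varphi(z)=\mathrm{Fl}_{\psi(\rho(z))}z$ on $\{\rho<s_1\}$. It agrees with $\varphi_0$ on $\{\rho\le0\}$. On each orbit issuing from $\Sigma$, it replaces the time $t$ by $t+\psi(\rho(\mathrm{Fl}_tz))$. This function of $t$ has positive derivative and increases from $0$ to $\infty$. Thus $\varphi$ is a fibered diffeomorphism onto an open set containing $E$.

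Suppose that $(z,\psi(\rho(z)))\in K_k$. For a vector $\zeta$, put $r=D\rho(z)\zeta$. The second derivative of $P_k(z,\psi(\rho(z)))$ along $\zeta$ equals
$$D_z^2P_k(\zeta,\zeta)+2\psi'r\,D_z\partial_tP_k\zeta+\psi'^2r^2\partial_t^2P_k+\partial_tP_k\big(\psi''r^2+\psi'D^2\rho(\zeta,\zeta)\big).$$
This is at least
$$D_z^2P_k(\zeta,\zeta)+\tfrac12b^2\psi'|\zeta|^2+r^2\big(b\psi''-B\psi'^2-2B^2b^{-2}\psi'\big).$$
For large $N$, the last bracket is nonnegative, and $b^2\psi'/2>B$ wherever $\psi\ge t_0$. The expression is therefore positive for $\zeta\ne0$.

Put $E'=\varphi^{-1}(E)$. We have proved that $D^2(f\circ\varphi)\succ0$ on $E'$, and that $D^2(g_k\circ\varphi)\succ0$ at the zeros of $g_k\circ\varphi$ in $E'$.

*Step 3.* The set $E'$ is compact and locally convex. It is also connected: by Step 1, each point of $E$ is joined within $E$ to $\{\rho\le0\}\cap E$, and we can argue directly as follows. Any nonempty open and closed part of a feasible set contains a local minimizer, hence contains $x(u)$. So each feasible set is connected. The graph $\Gamma$ is connected because $x(\cdot)$ is continuous, limits of Fritz John points being Fritz John points. By Remark 2.2(ii), $E'$ is convex.

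Fix $k$ and put $G=g_k\circ\varphi$. Choose $\delta>0$ with $D^2G\succ0$ on $E'\cap\{G\ge-3\delta\}$, and a strongly convex quadratic $q$ with $-2\delta<q<-\delta$ on $E'$. Let $\chi$ be smooth, convex and even, with $\chi(t)=|t|$ for $|t|\ge\delta/2$. Put
$$\widehat G=\tfrac12\big(G+q+\chi(G-q)\big).$$
Near $E'$, this function equals $G$ where $G\ge-\delta/2$, is negative elsewhere, and equals $q$ where $G\le-3\delta$. Its Hessian dominates a convex combination of $D^2G$ and $D^2q$, so it is positive definite on $E'$. Thus $\alpha_k=\widehat G/G$, extended by $1$ at the zeros of $G$, is a suitable weight. A small convex neighborhood $\Omega$ of $E'$ completes the proof. □

**Theorem 2.1.** *Assume (H). The family $(P_u)_{u\in U}$ is convexifiable if and only if (C1) and (C2) hold.*

**Proof.** Suppose that the family is convexifiable. Fritz John points are preserved by $\varphi$ and by the weights. In the new coordinates, a Fritz John point is the strict global minimizer of the corresponding combination of the data. It is therefore the unique solution if $\lambda_0>0$, and the only feasible point if $\lambda_0=0$. This gives (C1). The Hessian of the new Lagrange function is positive definite. On $Z(u,x)$ it agrees with the old one, since the weights only add terms containing a factor $Dg_k$ with $\lambda_k>0$. This gives (C2).

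Now assume (C1) and (C2). We verify the hypotheses of Lemma 2.2 in six steps.

*Step 1. A normal form near $\Gamma$.* The map $x(\cdot)$ is continuous, and by independence so is $\lambda(\cdot)$. By Remark 2.2, after replacing each $g_k$ by $(e^{tg_k}-1)/t$, we may assume that
$$L_{\bar u}=f+\sum\lambda_k(\bar u)g_k$$
has positive definite Hessian at $(\bar u,x(\bar u))$ for every $\bar u$.

Take a smooth approximation of $x(\cdot)$ and a frame along it, which exists because $U$ is contractible. Normal coordinates then identify a neighborhood of $\Gamma$ with an open subset of $U\times\mathbb R^n$, in a fibered way.

Put $U_k=\{u:g_k(u,x(u))=0\}$. By compactness, there are open neighborhoods $O_k$ of $U_k$ such that, for every $u$, the gradients $D_xg_k(u,x(u))$ with $u\in\overline O_k$ are independent. Let $a_k(u)$ be smooth uniform approximations of these gradients on $U$. Gluing local dual bases by a fixed partition of unity gives smooth vectors $W_k(u)$, bounded independently of the approximation, with
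$$a_j(u)\cdot W_k(u)=\delta_{jk}\qquad\forall u\in O_j,\ \forall k. \tag{1}$$
If the approximation is close enough, then
$$x\mapsto x+\sum_k\big(g_k(u,x)-a_k(u)\cdot x\big)W_k(u)$$
is a fibered change of coordinates near $\Gamma$. By (1), in the new coordinates
$$g_k(u,x)=a_k(u)\cdot x\qquad\text{near }\Gamma,\ \text{for }u\in O_k. \tag{2}$$
We use these coordinates from now on. They give $D_x^2f\succ0$ near $\Gamma$, and
$$\lambda_k(u)=-D_xf(u,x(u))\cdot W_k(u). \tag{3}$$

Put $q(\bar u)=D_uL_{\bar u}(\bar u,x(\bar u))$ and $\ell_{\bar u}(u)=v(\bar u)+q(\bar u)\cdot(u-\bar u)$. There are $c,r_0>0$ such that
$$L_{\bar u}(u,x)\ge\ell_{\bar u}(u)+c\,d^2\quad\text{whenever}\quad d:=|(u,x)-(\bar u,x(\bar u))|\le r_0. \tag{4}$$
Take $x=x(u)$ with $u$ close to $\bar u$, and add the inequality obtained by exchanging $u$ and $\bar u$. This gives $2cd^2\le(q(u)-q(\bar u))\cdot(u-\bar u)$. By (3), $q(u)$ is a smooth function of $(u,x(u))$. Hence $d$ is at most a constant times $|u-\bar u|$, and $x(\cdot)$ is Lipschitz.

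Inequality (4) also gives the continuous function $v-c|u|^2$ a local affine support at every point. This function is therefore convex, and
$$v(u)\ge\ell_{\bar u}(u)+c|u-\bar u|^2\qquad\forall u,\bar u\in U. \tag{5}$$

*Step 2. Convex models of the constraints.* Choose compact neighborhoods $A_k\subset O_k$ of $U_k$, and smooth functions $d_k\ge0$ which vanish on $A_k$ and are positive on $U\setminus O_k$. Put $W=\sum W_k$, so that $a_k\cdot W=1$ on $O_k$.

Fix $R>\max_U|u|$. Choose a smooth $t(u)\ge0$ such that $\gamma=tW$ satisfies $|\gamma(u)|^2+|u|^2\le R^2$, with equality on $\bigcup A_k$. Write $\xi=y-\gamma(u)$. Fix $\varepsilon>0$ so small that the functions
$$b_k(u,y)=|y|^2+|u|^2-R^2+\varepsilon\big(a_k(u)\cdot\xi-d_k(u)\big)$$
have positive definite Hessians for $u\in U$ and $|y|\le R+2$.

Let $\chi(\xi)=|\xi|^2\chi_0(\xi/r)$, where $0\le\chi_0\le1$ is a fixed cutoff equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Define
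$$\Phi(u,y)=\varepsilon\xi+\big(2\gamma(u)\cdot\xi+\chi(\xi)\big)W(u),\qquad\beta_k=a_k\cdot\Phi .$$
The part of $\Phi$ which is linear in $\xi$ is $\varepsilon I+2tWW^T\succeq\varepsilon I$. Also $|D\chi|=O(r)$ and $|D^2\chi|=O(1)$. Hence, for small $r$, $\Phi(u,\cdot)$ is a diffeomorphism of $\mathbb R^n$. Denote its inverse by $w\mapsto\Psi(u,w)$.

The quantities $D_w\Psi$, $(D_w\Psi)^{-1}$ and $D_w^2\Psi$ are bounded independently of $r$, and $D_w^2\Psi$ vanishes where $|\xi|>2r$. We can therefore fix $r$ so that, for some $c_1>0$,
$$D_w^2\,|\Psi(u,w)-\gamma(u)|^2\succeq c_1I. \tag{6}$$
Since $|y|^2-|\gamma|^2=2\gamma\cdot\xi+|\xi|^2$, we have
$$b_k\le\beta_k\ \ \text{if }u\in O_k,\ |\xi|\le r;\qquad\beta_k\le b_k\ \ \text{if }u\in A_k. \tag{7}$$

Choose $\varrho$ with $|\Phi|<\varrho$ for $|y|\le R+1$. Let $Q$ be the product of $U$ and a closed ball whose interior contains all the points $\Psi(u,w)$ with $|w|\le\varrho$. Choose $\Lambda$ such that
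$$\Theta(u,y)=|y-\gamma(u)|^2+\Lambda|u|^2$$
has positive definite Hessian on $Q$.

We now introduce a small parameter $\tau>0$ and put $\delta=\tau^2$. Below, $C$, $c_2$ and $c_3$ denote positive constants independent of $\tau$.

*Step 3. The convex hull of the solutions.* Let $x^1$ be a mollification of a Lipschitz extension of $x(\cdot)$, with
$$|x^1-x|\le\delta,\qquad|a_k\cdot(x^1-x)|\le\delta/2\quad\text{on }U.$$
Let $\theta$ be smooth and odd, with $0\le\theta'\le1$, $\theta=0$ on $[-\delta,\delta]$, and $s-3\delta\le\theta(s)\le s-\delta$ for $s\ge\delta$. Put
$$e_k=\theta(-a_k\cdot x^1),\qquad\tilde x=x^1-\sum_k(a_k\cdot x^1+e_k)W_k .$$
Then $|\tilde x-x|\le C\delta$ and $|D\tilde x|\le C$.

For $u\in O_k$, put $\sigma_k=-a_k\cdot x(u)\ge0$. On $O_k$ we have $a_k\cdot\tilde x=-e_k\le0$. Moreover, $e_k=0$ if $\sigma_k\le\delta/2$, and $e_k<\sigma_k$ if $\sigma_k>0$.

Define the fibered map
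$$\Xi(u,y)=\big(u,\tilde x(u)+\tau\Phi(u,y)\big),$$
and put $F=f\circ\Xi$ and $G_k=g_k\circ\Xi$. For small $\tau$, the set $\Xi(Q)$ lies within $C\tau$ of $\Gamma$ in each fiber. Thus on $Q$,
$$G_k=\tau\beta_k-e_k\ \ \text{if }u\in O_k,\qquad G_k<0\ \ \text{if }u\notin A_k. \tag{8}$$
The set $\Gamma'=\Xi^{-1}(\Gamma)$ is the graph of a continuous map $y(u)$ with $|y(u)-\gamma(u)|\le C\tau$. Let $H$ be its convex hull.

We claim that $b_k\le0$ on $\Gamma'$, with equality exactly over $U_k$. Over $O_k$, (7) and (8) give $b_k\le\beta_k=(e_k-\sigma_k)/\tau$, and the claim follows. Outside $O_k$ we have $b_k\le C\tau-\varepsilon d_k<0$.

By strict convexity, $b_k<0$ at all the other points of $H$. Using (7) and (8) again, we obtain
$$G_k<0\ \text{on }H\ \text{except at the points of }\Gamma'\text{ over }U_k,\ \text{near which }G_k=\tau b_k. \tag{9}$$
In particular, $H$ is contained in the compact set
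$$T=\{z\in Q:\ |\Phi(z)|\le\varrho,\ G_k(z)\le0\ \ \forall k\},$$
and $|\Phi|<\varrho$ on $H$.

*Step 4. Reduction of the multipliers.* The curvature given to the constraints reduces the convexity of the objective, in proportion to the multipliers. We therefore make the multipliers small.

Choose smooth functions $\eta_k$ on $U$ such that $\mu_k=\eta_k^2$ satisfies
$$\mu_k<\lambda_k\ \text{on }\operatorname{supp}\eta_k,\qquad0\le\nu_k:=\lambda_k-\mu_k\le\delta\ \text{on }U.$$
It suffices to approximate $\sqrt{(\lambda_k-\delta/2)^+}$ uniformly by smooth functions supported in $\{\lambda_k\ge\delta/4\}$. For a large number $\omega$, chosen after $\tau$, put
$$F_\omega=F+\sum_k\mu_k(u)\frac{G_k}{1-\omega G_k}.$$
This function is smooth near $T$, and $F-C/\omega\le F_\omega\le F$ on $T$. Its tangent plane at $\bar z=(\bar u,y(\bar u))$ is
$$P_{\bar z}(z)=\ell_{\bar u}(u)-\tau\sum_k\nu_k(\bar u)D\beta_k(\bar z)(z-\bar z). \tag{10}$$
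We claim that
$$F_\omega(z)\ge P_{\bar z}(z)+c_2\tau^2|z-\bar z|^2\quad\forall z\in T,\ \bar z\in\Gamma',\qquad D^2F_\omega\succeq2c_2\tau^2I\ \text{on }\Gamma'. \tag{11}$$

Fix $r_1>0$, independent of small $\tau$, with the following property. If $z\in Q$ and $|u-\bar u|\le r_1$, then $|\Xi z-\Xi\bar z|\le r_0$, and $u\in O_k$ whenever $\bar u\in U_k$.

First let $|u-\bar u|\le r_1$. Put $s_k=-G_k(z)$, and assume only that $1+\omega s_k>0$ for all $k$. The identity
$$a^2t-\frac{b^2t}{1+t}+(a-b)^2=\frac{(a(1+t)-b)^2}{1+t},$$
with $a=\eta_k(\bar u)$, $b=\eta_k(u)$ and $t=\omega s_k$, gives
$$\mu_k(\bar u)s_k-\frac{\mu_k(u)s_k}{1+\omega s_k}\ge-\frac{\operatorname{Lip}(\eta_k)^2}{\omega}|u-\bar u|^2 .$$
Together with (4), this yields for large $\omega$
$$F_\omega(z)\ge\ell_{\bar u}(u)+\sum_k\nu_k(\bar u)s_k+\frac c2|\Xi z-\Xi\bar z|^2 .$$

If $\nu_k(\bar u)>0$, then $\beta_k(\bar z)=0$ and $u\in O_k$. Taylor's formula and (8) give
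$$-\tau D\beta_k(\bar z)(z-\bar z)\le-\tau\beta_k(z)+C\tau|z-\bar z|^2\le s_k+C\tau|z-\bar z|^2 .$$
Since $\tilde x$ and $\Psi$ are Lipschitz with constants independent of $\tau$, we also have $\tau|z-\bar z|\le C|\Xi z-\Xi\bar z|$. As $\nu_k\le\tau^2$, it follows that
$$F_\omega(z)-P_{\bar z}(z)\ge(C^{-1}\tau^2-C\tau^3)|z-\bar z|^2 .$$
This proves the first part of (11) in the present case. The estimate holds on a full neighborhood of $\bar z$. So it proves the Hessian bound over the interior of $U$, and by continuity over all of $U$.

Now let $z\in T$ and $|u-\bar u|>r_1$. Then $F(z)\ge v(u)$, and (5) and (10) give
$$F_\omega(z)-P_{\bar z}(z)\ge cr_1^2-C/\omega-C\tau^3 .$$
Since $Q$ is bounded, (11) follows for small $\tau$ and large $\omega$.

*Step 5. A convex objective.* Put $\kappa=c_3\tau^2$, where $c_3D^2\Theta\preceq c_2I$ on $Q$. By (11), Lemma 2.1 applies to $F_\omega-\kappa\Theta$, $\Gamma'$ and $T$. By (10) and the bound on $y(u)-\gamma(u)$, the $y$-gradient of this function on $\Gamma'$ has norm at most $C\tau^3$. We obtain a smooth convex $h$ with $|D_yh|\le C\tau^3$ such that $F^*=\kappa\Theta+h$ satisfies
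$$D^2F^*\succ0\ \text{on }Q,\qquad F^*=F_\omega\ \text{near }\Gamma',\qquad F^*\le F\ \text{on }T. \tag{12}$$
By (6) and the convexity of $h$,
$$D_w^2\big[F^*(u,\Psi(u,w))\big]\succeq(c_1c_3\tau^2-C\tau^3)I\succ0\qquad\text{for }|w|\le\varrho .$$
Thus, for small $\tau$, the function $f^*=F^*\circ\Xi^{-1}$ is also strongly convex in the variable $x$ of Step 1. From now on $\tau$ and $\omega$ are fixed.

*Step 6. Realization of $f^*$.* We use Moser's path method [12] to write $f^*$ as $f$ composed with a fibered map.

Put $\widetilde T=\Xi(T)$. By (2) and (8), each fiber of $\widetilde T$ is the intersection of the ball $|x-\tilde x(u)|\le\tau\varrho$ with half-spaces. The point $x(u)$ is interior to the ball. Both $f$ and $f^*$ are strongly convex on the fiber. Both are minimized at $x(u)$, where their gradients are $-\sum\lambda_ka_k$ and $-\sum\nu_ka_k$.

At a point of $\widetilde T\setminus\Gamma$, the vector $x-x(u)$ has positive derivative on $f$ and $f^*$. It has positive derivative on the ball constraint if that is active, and nonnegative derivative on every active $g_k$. Adding a small positive multiple of $W$ makes all these derivatives positive. A partition of unity gives a smooth vertical field $V$ near $\widetilde T\setminus\Gamma$ with these strict inequalities.

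For $s\in[0,1]$, put $f_s=f^*+s(f-f^*)$, and define
$$X_s^{1}=-\frac{f-f^*}{Vf_s}\,V,\qquad X_s^{0}=\sum_k\frac{\mu_kg_k}{1-\omega g_k}\,\frac{W_k}{W_kf_s},$$
where the $k$th term is zero off $\operatorname{supp}\eta_k$. On $\Gamma$ over $\operatorname{supp}\eta_k$, we have
$$W_kf_s=-\big(s\lambda_k+(1-s)\nu_k\big)<0.$$
So $X_s^0$ is smooth near $\Gamma$.

By (12), both fields satisfy $X_sf_s=-(f-f^*)$, the field $X_s^0$ near $\Gamma$ and the field $X_s^1$ near $\widetilde T\setminus\Gamma$. The field $X_s^0$ vanishes on $\Gamma$. By (1), $X_s^0g_j$ is a smooth multiple of $g_j$ over $O_j$. Since $f\ge f^*$ on $\widetilde T$, the field $X_s^1$ lies in the tangent cones of the fibers of $\widetilde T$.

Let $\zeta$ be a cutoff equal to $1$ near $\Gamma$ and supported very close to $\Gamma$. Put $X_s=\zeta X_s^0+(1-\zeta)X_s^1$. By Remark 2.2(iii), its flow preserves $\widetilde T$. The flow from $s=0$ to $s=1$ is therefore a fibered diffeomorphism $\iota$ from a neighborhood of $\widetilde T$ onto its image.

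Since $\partial_sf_s+X_sf_s=0$, we have $f\circ\iota=f^*$. The map $\iota$ fixes $\Gamma$. Near $\Gamma\cap\{g_k=0\}$, the function $g_k\circ\iota$ is a positive smooth multiple of $g_k$. Finally, $\iota$ is open on each fiber, so it maps interior points of a fiber of $\widetilde T$ to interior points. At such points all the $g_k$ are negative.

Put $\varphi_0=\iota\circ\Xi$. Then $f\circ\varphi_0=F^*$. By (9), the only zeros of $g_k\circ\varphi_0$ in $H$ are the points of $\Gamma'$ over $U_k$, and near them it is a positive smooth multiple of $b_k$. Lemma 2.2 now gives the theorem. □

**Corollary 2.1.** *Assume (H) and (C1), and suppose that the strong second-order sufficient condition in $x$ holds at every solution. Then, for all large $t$, the family with objective $f(u,x)+t|u|^2$ is convexifiable.*

**Proof.** Apply Remark 2.2(i) to the Hessian of the Lagrange function and the form $|du|^2+\sum\lambda_k(Dg_k)^2$. The second summand vanishes on $Z(u,x(u))$, so (C2) holds for the new objective when $t$ is large. □

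**Remark 2.3.** Adding $t|u|^2$ changes neither the solutions nor the multipliers of any $(P_u)$. Hence every solution map covered by Corollary 2.1 is, up to a fibered diffeomorphism, the solution map of a jointly strongly convex program.

**Remark 2.4.** Suppose that $M=\mathbb R^n$ and that $U$ and the data are given by polynomials with rational coefficients. Then (C1) and (C2) are first-order statements over the reals. By Tarski's theorem, convexifiability is decidable among such families satisfying (H).

## 3. Applications in programming problems

### Problem 1: Saddle points of the incomplete Lagrange function

Let $f,h_1,\dots,h_m$ be smooth functions on $M$. As in [1,5], we divide the indices into $J=\{1,\dots,r\}$ and $K=\{r+1,\dots,m\}$. Put $h_J=(h_1,\dots,h_r)$ and $S_K=\{x:h_k(x)\le0\ \forall k\in K\}$. For $u\in\mathbb R^r$, consider
$$(Q_u)\qquad\min f(x)\quad\text{s.t.}\quad x\in S_K,\quad h_J(x)\le u .$$
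Its incomplete Lagrange function is
$$\mathcal L_u(x,\lambda_J)=f(x)+\lambda_J\cdot(h_J(x)-u).$$
For $K=\emptyset$, this is the ordinary Lagrange function.

**Definition 3.1.** A pair $(\bar x,\bar\lambda_J)\in S_K\times\mathbb R^r_+$ is a *saddle point* of $\mathcal L_u$ if
$$\mathcal L_u(\bar x,\lambda_J)\le\mathcal L_u(\bar x,\bar\lambda_J)\le\mathcal L_u(x,\bar\lambda_J)\qquad\forall(x,\lambda_J)\in S_K\times\mathbb R^r_+.$$

Let $O$ be the open set of all $u$ such that $h_J(x)<u$ for some $x\in S_K$. We make the following assumption.

**(R)** For every $u\in O$, the feasible set of $(Q_u)$ is compact. At each global solution, the active gradients are independent and the strong second-order sufficient condition holds.

At a solution with multiplier $\lambda$, let $\mathcal H$ be the Hessian of $f+\sum_{i=1}^m\lambda_ih_i$, and put
$$Z_K=\{\xi:\ Dh_k\xi=0\ \text{for all }k\in K\text{ with }\lambda_k>0\}.$$
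We compare three statements.

**(A1)** For every $u\in O$, $(Q_u)$ has exactly one Fritz John point, and it is the first component of a saddle point of $\mathcal L_u$.

**(A2)** For every $u\in O$, $(Q_u)$ has exactly one Fritz John point, and there $\mathcal H$ is positive semidefinite on $Z_K$.

**(A3)** For every compact convex $U\subset O$ with nonempty interior and every $\varepsilon>0$, the family $(Q_u)_{u\in U}$ with objective $f(x)+\varepsilon|u|^2$ is convexifiable.

**Theorem 3.1.** *Assume (R). Then*

(i) *(A2) and (A3) are equivalent;*

(ii) *(A1) implies (A3), provided that at each solution at most one constraint in $K$ is active with zero multiplier;*

(iii) *(A3) implies (A1), provided that $O$ is convex.*

*In particular, for the ordinary Lagrange function and convex $O$, (A1) and (A3) are equivalent.*

**Proof.** A compact $U\subset O$ has an upper bound in $O$, so (R) implies (H). The quadratic form in (C2) is
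$$(du,\xi)\mapsto\mathcal H(\xi,\xi)+2\varepsilon|du|^2 .$$
It is considered on the vectors with $\xi\in Z_K$ and $Dh_j\xi=du_j$ for all $j\in J$ with $\lambda_j>0$.

(i) Under (A2), this form is nonnegative. If it vanishes, then $du=0$ and $\mathcal H(\xi,\xi)=0$, so $\xi=0$ by the strong second-order condition. Theorem 2.1 gives (A3).

Conversely, (A3) gives (C1) and (C2). For $\xi\in Z_K$, take $du=Dh_J\xi$ and let $\varepsilon\to0$. This gives (A2).

(ii) Let $(\bar x,\bar\lambda_J)$ be the saddle point. Then $\bar\lambda_J\cdot(h_J(\bar x)-u)=0$, and $\bar x$ minimizes $f+\bar\lambda_J\cdot h_J$ on $S_K$. By independence, $\bar\lambda_J$ is the $J$-part of the multiplier of $(Q_u)$.

The second-order necessary condition for this minimization gives $\mathcal H(\xi,\xi)\ge0$ for all $\xi\in Z_K$ such that $Dh_k\xi\le0$ for every active $k\in K$ with zero multiplier. There is at most one such $k$, so each $\xi\in Z_K$ or its negative qualifies. Thus (A2) holds, and (i) applies.

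(iii) Uniqueness of the Fritz John point follows from (i). Let $v$ be the value function of $(Q_u)$, and let $u,u'\in O$. Apply (5) to the objective $f+\varepsilon|u|^2$ on a convex body in $O$ containing both points. Here $q(u)=-\lambda_J(u)+2\varepsilon u$. Letting $\varepsilon\to0$, we obtain
$$v(u')\ge v(u)-\lambda_J(u)\cdot(u'-u).$$
For $x\in S_K$, take $u'=h_J(x)+t(1,\dots,1)$ with $t>0$. Then $u'\in O$ and $f(x)\ge v(u')$. Letting $t\to0$ gives
$$\mathcal L_u(x,\lambda_J(u))\ge v(u)=\mathcal L_u(x(u),\lambda_J(u)).$$
The other saddle inequality follows from the feasibility of $x(u)$. □

**Remark 3.1.** The same computation shows when the term $\varepsilon|u|^2$ can be omitted. Under (R) and (C1), the family with objective $f$ is convexifiable over $U$ if and only if, at every solution, all the multipliers in $J$ are positive and $\mathcal H\succ0$ on $Z_K$. If no saddle point is assumed, Corollary 2.1 still gives convexifiability over $U$ for all large $\varepsilon$.

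Let $M$ be open in $\mathbb R^n$. Recall that functions on $M$ are *invex with a common kernel* $\eta:M\times M\to\mathbb R^n$ if each of them satisfies
$$g(x)-g(\bar x)\ge Dg(\bar x)\eta(x,\bar x)\qquad\forall x,\bar x\in M.$$

**Corollary 3.1.** *Let $K=\emptyset$, and let $f,h_1,\dots,h_m$ be smooth and invex with a common kernel. Assume (R), and suppose that $(Q_u)$ has a unique solution for every $u\in O$. Then (A3) holds.*

**Proof.** By invexity, a Fritz John point of $(Q_u)$ minimizes $\lambda_0f+\sum\lambda_j(h_j-u_j)$ on $M$. Since $u\in O$, the case $\lambda_0=0$ is impossible. The point therefore gives a saddle point, and it is the unique solution. So (A1) holds, and Theorem 3.1(ii) applies. □

### Problem 2: Programs with dependent constraints

Epigraph reformulations of minimax and generalized fractional programs, such as the one used in [5], may have dependent active gradients. They often still satisfy the Mangasarian–Fromovitz condition, namely that some direction strictly decreases all the active constraints. The next result shows that this is not enough for Theorem 2.1 or Corollary 2.1.

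**Theorem 3.2.** *Let $U=[-1,1]$, $M=\mathbb R$ and $t\ge1$. Consider*
$$\min\ x+x^2+tu^2\quad\text{s.t.}\quad u-x\le0,\quad-u-x\le0,\quad x-\sqrt{u^2+1/4}\le0 .$$
*The set $E$ is compact, the Mangasarian–Fromovitz condition holds at all feasible points, and (C1) holds. The joint Hessian of the Lagrange function is positive definite for every multiplier. Nevertheless, the family is not convexifiable for any $t\ge1$.*

**Proof.** The feasible set is the interval $[\,|u|,\sqrt{u^2+1/4}\,]$, on which the objective has positive derivative. The only Fritz John point is $x(u)=|u|$. The third constraint is inactive there, so the Hessian is $\operatorname{diag}(2t,2)$. The Mangasarian–Fromovitz condition is clear at both endpoints.

Suppose that $\varphi$ convexifies the family, and put $F=f\circ\varphi$. After a reflection, $\varphi$ is increasing on every fiber. The lower boundary $y_-(u)$ of the convex set $E'=\varphi^{-1}(E)$ is a convex function, and
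$$F(u,y_-(u))=|u|+(1+t)u^2 .$$
Let $p_\pm$ be the one-sided derivatives of $y_-$ at $0$, and put $\beta=\partial_yF(0,y_-(0))>0$. Differentiating from both sides gives $\beta(p_+-p_-)=2$.

The point $(0,y_c)$ with $y_c=\frac12(y_-(-1)+y_-(1))$ belongs to $E'$. By convexity of $y_-$,
$$y_c\ge y_-(0)+\tfrac12(p_+-p_-)=y_-(0)+1/\beta .$$
Convexity of $F$ now gives $F(0,y_c)\ge1$. But the objective is at most $3/4$ on the feasible set for $u=0$, a contradiction. □
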